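\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\AMPC}{\ensuremath{\mathsf{AMPC}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\myparagraph}[1]{\vspace{0.2cm}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcounter{alg}
\newenvironment{algbox}[1]{\refstepcounter{alg}%
\begin{tcolorbox}[colback=white,colframe=black,arc=0pt,boxrule=1pt]
\textbf{Algorithm \thealg.} #1\vspace{0.1cm}\hrule\vspace{0.2cm}}{\end{tcolorbox}}
\setlist[enumerate]{topsep=2pt,itemsep=1pt,leftmargin=*}

\title{Deterministic Connectivity and Minimum Spanning Forest\\ in Constant Adaptive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

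\begin{document}
\maketitle

\begin{abstract}
We study connectivity and minimum spanning forest in the \emph{Adaptive Massively Parallel Computation} (\AMPC{}) model, with $O(n^\epsilon)$ space per machine for a constant $\epsilon\in(0,1)$. The known fast algorithms for these problems are randomized. We give a \emph{deterministic} algorithm that solves both problems on every graph with $n$ vertices and $m$ edges in $O(1)$ rounds, using $O((m+n)\log^2 n)$ total space. With the optimal total space $O(m+n)$, it takes $O(\log\log_{m/n} n)$ rounds, which is the randomized bound of the paper that introduced the model. On graphs that exclude a fixed minor, a variant takes $O(\log^* n)$ rounds in optimal total space.

We also give a randomized algorithm that finds the components of a \emph{forest} in $O(\alpha(n))$ rounds and $O(n)$ total space with high probability, where $\alpha$ is the inverse Ackermann function. The previous bound for forests in linear space was $O(\log^* n)$.
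\end{abstract}

\section{Introduction}

The \emph{Massively Parallel Computation} (\MPC{}) model~\cite{KSV,GSZ} describes systems such as MapReduce~\cite{DG}, in which many machines exchange data in synchronous rounds. When a machine has much less memory than the number of vertices, even telling one cycle from two is conjectured to take $\Omega(\log n)$ rounds. Behnezhad, Dhulipala, Esfandiari, {\L}\k{a}cki, Schudy and Mirrokni~\cite{BDE19} proposed the \emph{Adaptive} \MPC{} (\AMPC{}) model, where a machine may follow pointers through a read-only shared store during a round. They showed that connectivity and minimum spanning forest (MSF) then take $O(\log\log_{T/n}n)$ rounds with total space $T=\Omega(m+n)$.

Later work lowered this bound. The same authors solved both problems in $O(1)$ rounds with total space $O(m+n\log^2 n)$~\cite{BDE20}. Latypov, {\L}\k{a}cki, Maus and Uitto~\cite{LLMU} solved connectivity in $2^{O(k)}$ rounds with expected total space $O(m+n\log^{(k)}n)$, which gives $2^{O(\log^* n)}$ rounds in linear space. For forests they obtained $O(\log^* n)$ rounds in linear space.

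All these algorithms are randomized. They use random bits to decide which searches may run for long, to choose the vertices that survive a contraction, and to spread searches of unknown length over the machines. Deterministic \AMPC{} algorithms are known for coloring sparse graphs~\cite{LMPU}. For our two problems, however, the best deterministic bounds we know of come from weaker models. They are $O(\log D+\log\log_{m/n}n)$ rounds for connectivity on graphs of diameter $D$~\cite{CC,FGG}, and $O(\log n)$ rounds for MSF by simulating a PRAM~\cite{AwS}. Both are logarithmic in the worst case.

In this work we show that constant round complexity with near-linear total space does not need randomness.

\subsection{Our contribution}

Let $N=m+n$. Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm for MSF and connectivity that, for any $T\ge N$, uses $O(n^\epsilon)$ space per machine, $O(T)$ total space and
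\[
O\left(\log\left(2+\frac{\log n}{\sqrt{T/N}+\log(T/n)}\right)\right)
\]
rounds. Dropping the term $\sqrt{T/N}$ gives the bound of~\cite{BDE19}, now with no probability of failure. The new term makes the number of rounds constant already for $T=N\log^2 n$. This is within the $O(N\operatorname{polylog}N)$ total space that the model of~\cite{BDE19} allows. For graphs that exclude a fixed minor we get $O(\log^* n)$ deterministic rounds in linear space (Theorem~\ref{thm:minor}).

Our second result (Theorem~\ref{thm:forest}) is randomized and concerns forests. It reduces the number of rounds in linear space from $O(\log^* n)$ to $O(\alpha(n))$. Figure~\ref{fig:results} summarizes the bounds.

\begin{figure}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
\toprule
\textbf{Problem} & \textbf{Rounds} & \textbf{Total space} & \textbf{Deterministic} & \textbf{Source}\\
\midrule
MSF, connectivity & $O(\log\log_{m/n}n)$ & $O(N)$ & no & \cite{BDE19}\\
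MSF, connectivity & $O(1)$ & $O(m+n\log^2n)$ & no & \cite{BDE20}\\
Connectivity & $2^{O(\log^*n)}$ & $O(N)$ expected & no & \cite{LLMU}\\
MSF, connectivity & $O(1)$ & $O(N\log^2n)$ & yes & Theorem~\ref{thm:main}\\
MSF, connectivity & $O(\log\log_{m/n}n)$ & $O(N)$ & yes & Theorem~\ref{thm:main}\\
Both, excluded minor & $O(\log^*n)$ & $O(N)$ & yes & Theorem~\ref{thm:minor}\\
\midrule
Forest connectivity & $O(\log^*n)$ & $O(n)$ & no & \cite{LLMU}\\
Forest connectivity & $O(\alpha(n))$ & $O(n)$ & no & Theorem~\ref{thm:forest}\\
Forest connectivity & $O(1)$ & $O(n\log^*n)$ & no & Theorem~\ref{thm:forest}\\
\bottomrule
\end{tabular}
\caption{\label{fig:results}\AMPC{} algorithms with $O(n^\epsilon)$ space per machine, for constant $\epsilon\in(0,1)$.}
\end{figure}

On general graphs our gain over~\cite{BDE20,LLMU} is determinism, and it has a price. Our constant-round algorithm needs more total space than theirs, and in linear space our round bound is larger than the randomized bound of~\cite{LLMU}.

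\myparagraph{Techniques and their origins.}
The closest earlier algorithm is that of~\cite{BDE20}. It runs Prim's algorithm from every vertex and halts a search when it meets a vertex of higher random priority. We instead halt a search when the cluster it has grown is about to merge with a larger one. The cost is then bounded by the familiar heavy-path argument~\cite{ST}.

To contract the edges found, we compute a ruling set on Euler tours~\cite{TV} by nested applications of deterministic coin tossing~\cite{CV}. Similar hierarchies appear in locally consistent parsing~\cite{MSU} and in in-place permutation algorithms~\cite{FMP}. To balance the load, we copy each search to the machines along a short expander walk and use the hitting property of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}.

The forest algorithm uses the sample-and-walk step of~\cite{BDE19} and geometric ranks as in~\cite{LLMU}. The new ingredient is a search for the largest rank on each cycle, in which the number of thresholds tried at once grows as the cycle shrinks. It is organized by an Ackermann hierarchy of intervals, of the kind used for range queries~\cite{Yao,AlS}.

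\subsection{Organization of the Paper}

Section~\ref{sec:model} recalls the model and proves the load balancing lemma, and Section~\ref{sec:prelims} fixes notation and tools. As a warm-up, Section~\ref{sec:partition} shows how to cut a rooted forest into few pieces. Section~\ref{sec:msf} gives the deterministic algorithms for MSF and connectivity. Section~\ref{sec:forest} treats forest connectivity.

\section{The \AMPC{} Model}\label{sec:model}

We use the model of~\cite{BDE19}. There are $P$ machines with space $O(S)$ each, and the \emph{total space} is $O(PS)$. A word has $O(\log n)$ bits. In round $i$ every machine may read $O(S)$ key-value pairs from a distributed data store $\mathcal D_{i-1}$ and write $O(S)$ pairs to $\mathcal D_i$. A pair consists of $O(1)$ words. Each read may depend on the answers to the earlier reads of the same round. Data that is needed later is copied from one store to the next.

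Throughout, $S=n^\epsilon$ for a constant $\epsilon\in(0,1)$. Hidden constants may depend on $\epsilon$, and $n$ is assumed to be sufficiently large in terms of $\epsilon$.

\subsection{Deterministic Load Balancing}

A \emph{task} is a deterministic procedure that reads the current store adaptively and writes some output. Its \emph{cost} is its number of reads and writes, which we take to be at least $1$. Our tasks use memory linear in their cost. We learn the cost of a task only by running it, so a fixed assignment of tasks to machines may put many expensive tasks together.

We avoid this with the following facts about expanders. A $d$-regular multigraph is a \emph{$\lambda$-expander} if all adjacency eigenvalues except the largest have absolute value at most $\lambda d$.

\begin{proposition}[{\cite{GG,AKS}; see \cite[Theorems 8.2 and 3.6]{HLW}}]\label{pr:expander}
For every perfect square $P$ there is an explicit $8$-regular $(5\sqrt2/8)$-expander on $P$ vertices. In any $\lambda$-expander, a uniformly random $t$-step walk stays inside a given set of density $\beta$ with probability at most $(\beta+\lambda)^t$.
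\end{proposition}

A fixed power of this graph is a $d$-regular $\frac14$-expander for an absolute constant $d$, and the neighbors of a vertex can be computed from its name. Let $c_0=1/\log_2 d$.

\begin{lemma}\label{lem:schedule}
Suppose we are given tasks numbered $1,\dots,M$ and bounds $W$ and $2\le L\le S^{c_0}$, such that each task costs at most $L$ and all tasks together cost at most $W$. Then all tasks can be executed deterministically in $O(1)$ rounds on $O(1+(W\log L)/S)$ machines.
\end{lemma}

\begin{proof}
Let $t=\lceil\log_2 L\rceil$ and let $P$ be the least perfect square with $PS\ge(t+1)W$. Identify $P$ machines with the vertices of the $d$-regular $\frac14$-expander. It has $Pd^t$ walks with $t$ steps, and $d^t\le dL^{\log_2d}=O(S)$.

Assign the tasks to the walks cyclically, so that each walk has at most $\lceil M/(Pd^t)\rceil$ tasks. Give a copy of each task to every machine on its walk. A machine can enumerate its copies without communication, and it runs them one by one. If their cost exceeds $4S$, it gives up and writes nothing.

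All copies together cost at most $(t+1)W\le PS$, so at most $P/4$ machines give up. A task is left unfinished only if its whole walk lies among these machines. By Proposition~\ref{pr:expander}, at most a $2^{-t}\le1/L$ fraction of the walks do. Hence at most $(M+Pd^t)/L$ tasks are unfinished.

Using sorting and prefix sums (Section~\ref{sec:prelims}), remove duplicate outputs and spread the unfinished tasks evenly over the $P$ machines. Since $M\le W\le PS$, each machine now incurs cost at most $M/P+d^t+L=O(S)$.
\end{proof}

\section{Preliminaries}\label{sec:prelims}

The input is a simple undirected graph $G$ with vertices $0,\dots,n-1$ and $m$ edges, and $N=m+n$. Edge weights occupy $O(1)$ words. We break ties by the endpoints in $G$, so the MSF is unique. Logarithms are binary. In the expression $\log\log_{m/n}n$ we read $m/n$ as at least $2$ and the whole expression as at least $1$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice.

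\myparagraph{Primitives.}
Sorting, prefix sums, duplicate removal and aggregation by key on $n^{O(1)}$ items take $O(1)$ deterministic rounds and linear total space, even in \MPC{}~\cite{Goo,GSZ}. With them we can contract a given partition of the vertices and build adjacency lists sorted by weight.

We can also build Euler tours~\cite{TV}. Replace each edge of a forest by two opposite \emph{darts} and order the neighbors of each vertex cyclically. The successor of $(u,v)$ is $(v,w)$, where $w$ follows $u$ in the order at $v$. The darts of each tree then form one cycle.

\myparagraph{The current graph.}
Our deterministic algorithms repeatedly contract MSF edges and add them to the output. After a contraction we delete loops and isolated vertices and keep only the lightest of any parallel edges. The result is the \emph{current graph} $H$, with $n_H$ vertices and $m_H$ edges. The MSF of $G$ consists of the contracted edges and the MSF of $H$.

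A contracted vertex takes the name of one of its members. We maintain, for every vertex of $G$, the name of the vertex it has been contracted into. Once $H$ is empty, we have both the MSF and the connected components.

\myparagraph{Symmetry breaking.}
We use the following result of Cole and Vishkin.

\begin{proposition}[\cite{CV}]\label{pr:cv}
There is an integer $\tau=\Theta(\log^*n)$ and a deterministic rule with the following property. On disjoint directed paths whose nodes have distinct $O(\log n)$-bit names, the rule selects a maximal independent set, and whether a node is selected depends only on the nodes within $\tau$ hops of it.
\end{proposition}

The next lemma is a derandomized Bor\r{u}vka step of the kind used in~\cite{CC,FGG}.

\begin{lemma}\label{lem:boruvka}
In $O(1)$ deterministic rounds and $O(N)$ total space we can contract MSF edges so that at most $\frac78n_H$ vertices remain.
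\end{lemma}

\begin{proof}
Let $p(v)$ be the other end of the lightest edge at $v$. This edge is in the MSF. Let $s=\lceil\log n\rceil$ and let $q$ be a power of two with $2s\le q<4s$. View the bits of $v$ as the coefficients of a polynomial $f_v$ over $\mathbb F_q$ of degree less than $s$, and identify $\mathbb F_q$ with $\mathbb F_2^{\log q}$. For $a,u\in\mathbb F_q$ and $c\in\mathbb F_2$, put $h(v)=c+\langle u,f_v(a)\rangle$.

For at least half of the values $a$ we have $f_v(a)\ne f_{p(v)}(a)$. For each such $a$, a quarter of the pairs $(u,c)$ give $h(v)=0$ and $h(p(v))=1$. So for one of these $O(\log^2n)$ functions, at least $n_H/8$ vertices $v$ satisfy both conditions. We find such a function by summing one vector of $O(\log^2n)$ counters per machine along a tree of constant depth. We then contract each of these vertices $v$ into $p(v)$.
\end{proof}

From now on $\gamma=c_0\epsilon/3$, and $K$ denotes a power of two with $2\le K\le n^\gamma$. Thus Lemma~\ref{lem:schedule} applies to tasks of cost $O(K^2)$ or $O(\tau K)$.

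\section{Warm-up: Partitioning a Rooted Forest}\label{sec:partition}

In this section we cut a rooted forest into few connected pieces. We first do so for linked lists, by selecting elements that are about $K$ apart.

Let $R_0$ be the set of all list elements. For $j=1,\dots,\log K$, form directed paths on $R_{j-1}$ by joining two consecutive members of $R_{j-1}$ whenever their distance in the list is less than $2^j$. Let $R_j$ be the maximal independent set of these paths given by Proposition~\ref{pr:cv}. Put $R=R_{\log K}$.

\begin{lemma}\label{lem:ruling}
A list of length $\ell$ contains at most $1+\ell/K$ members of $R$, and each of its elements is at distance less than $2K$ from one of them. For lists of total length $M=O(n)$, we can compute $R$ deterministically in $O(1)$ rounds and $O(N+M\tau^2\log^2K)$ total space.
\end{lemma}

\begin{proof}
We show by induction that members of $R_j$ in the same list are at distance at least $2^j$. If two of them are consecutive in $R_{j-1}$, this holds because they are not joined. Otherwise a member of $R_{j-1}$ lies between them, and their distance is at least $2\cdot2^{j-1}$. Hence a list of length $\ell$ has at most $1+\ell/2^j$ members of $R_j$. By maximality, each member of $R_{j-1}$ is at distance less than $2^j$ from $R_j$. Summing over $j$ gives the bound $2K$.

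Whether $x\in R_j$ is determined by which elements within distance $(\tau+1)2^j$ of $x$ belong to $R_{j-1}$. By induction, it is determined by the part of the list within distance $(\tau+1)2^{j+1}$ of $x$.

We create one task for each element $x$. In stage $j=1,\dots,\log K$, the task reads this part of the list, decides whether $x\in R_j$, and halts if not. Only members of $R_{j-1}$ reach stage $j$. So on a list of length $\ell$, stage $j$ costs
\[
\left(1+\ell/2^{j-1}\right)\cdot O\left(\min\{\ell,\tau2^j\}\right)=O(\tau\ell).
\]
Each task costs $O(\tau K)$, and the total cost is $O(M\tau\log K)$. Now apply Lemma~\ref{lem:schedule} and note that $\log(\tau K)=O(\tau\log K)$.
\end{proof}

\begin{algbox}{$\textsc{Partition}(F,K)$}\label{alg:partition}
\begin{enumerate}
\item Build the Euler tour of each tree of $F$ and open it into a list at the root.
\item Compute $R$ and cut the lists just before each member of $R$. Call the resulting parts \emph{segments}.
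\item Walk along each segment and mark the highest node of $F$ that it visits.
\item Assign each node to its nearest marked ancestor, which may be the node itself.
\end{enumerate}
\end{algbox}

\begin{lemma}\label{lem:partition}
Let $F$ be a forest given by parent pointers, with $n_F\le n$ nodes and $r$ trees, each having at least two nodes. Algorithm~\ref{alg:partition} partitions $F$ into at most $2r+2n_F/K$ connected pieces. It is deterministic and uses $O(1)$ rounds and $O(N+n_F\tau^2\log^2K)$ total space.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ruling}, a tree with $t$ nodes yields at most $2+2t/K$ segments, each of length $O(K)$. A segment is a walk in $F$, so the nodes it visits form a subtree and have a unique highest node. Thus at most $2r+2n_F/K$ nodes are marked. Every root is marked, and the nodes assigned to one marked node form a connected piece.

Each node $v$ is visited by some segment. That segment also visits the whole path from $v$ to its highest node, which is marked. So once the marks have been written, a second walk along the segment finds the nearest marked ancestor of $v$. Steps 3 and 4 therefore consist of tasks of cost $O(K)$ and total cost $O(n_F)$. The bounds follow from Lemmas~\ref{lem:schedule} and~\ref{lem:ruling}.
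\end{proof}

\section{Minimum Spanning Forest and Connectivity}\label{sec:msf}

In this section we show how to divide the number of vertices by $\Omega(K)$ in $O(1)$ rounds, with a space overhead that is only polylogarithmic in $K$ and $\tau$. The main theorem then follows by choosing a sequence of values of $K$.

\myparagraph{Clusters.}
A \emph{cluster} of $H$ is the vertex set of a component of the subgraph formed by the edges lighter than some threshold, which may be infinite. These are the sets that arise during Kruskal's algorithm. Any two of them are nested or disjoint.

If a cluster $C$ is not a component of $H$, its \emph{exit edge} is the lightest edge $xy$ with $x\in C$ and $y\notin C$. This edge is in the MSF. The component of $y$ among the edges lighter than $xy$ is the \emph{sibling} $C'$ of $C$, and it has the same exit edge. The cluster $C\cup C'$ is the \emph{parent} of both. Each cluster with more than one vertex has exactly two children.

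A cluster is \emph{small} if it has fewer than $K$ vertices. The maximal small clusters are called \emph{blocks}, and they partition the vertices of $H$. The \emph{short list} of a vertex $u$ consists of its $\min\{\deg(u),K\}$ lightest edges. The \emph{volume} $\vol(X)$ of a vertex set $X$ is the total length of its short lists. A small cluster has volume between $1$ and $K^2$.

\myparagraph{Owners.}
Among the two children of a small cluster, the one with the larger volume \emph{wins}. In case of a tie, the one containing the smallest vertex name wins. Each small cluster has one \emph{owner}: the cluster $\{v\}$ is owned by $v$, and any other small cluster is owned by the owner of its winning child. The clusters owned by $v$ form a chain, and we denote the largest by $\last(v)$. The following task climbs this chain.

\begin{algbox}{$\textsc{Climb}(v,K)$}\label{alg:climb}
\begin{enumerate}
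\item Set $C:=\{v\}$ and read the short list of $v$.
\item Repeat:
\begin{enumerate}
\item Let $xy$, with $x\in C$, be the lightest edge leaving $C$ in the short lists of $C$. If there is none, return $C$.
\item Search from $y$ along the short-list edges that are lighter than $xy$. Let $C'$ be the set of vertices discovered so far. On discovering a vertex (including $y$), first read its degree. If now $|C|+|C'|\ge K$ or $\vol(C')>\vol(C)$, return $C$. Otherwise read its short list and continue the search.
\item If $\vol(C')=\vol(C)$ and $\min C'<\min C$, return $C$.
\item Report the edge $xy$ and set $C:=C\cup C'$.
\end{enumerate}
\end{enumerate}
\end{algbox}

\begin{lemma}\label{lem:climb}
$\textsc{Climb}(v,K)$ returns $\last(v)$. It reports exactly the edges that join the two children of a cluster owned by $v$. Its cost is $O(\vol(\last(v)))=O(K^2)$.
\end{lemma}

\begin{proof}
Suppose that an iteration starts with a small cluster $C$ owned by $v$, as the first one does. A vertex of $C$ has fewer than $K$ neighbors in $C$. So if it has an edge leaving $C$, the lightest such edge is in its short list. Hence step (a) finds the exit edge of $C$ whenever there is one.

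Step (b) discovers only vertices of the sibling of $C$. If an edge lighter than $xy$ is missing from the short list of a discovered vertex, then that short list contains $K$ edges lighter than $xy$, and the size test ends the task. So a search that finishes has found the whole sibling. It follows that step (d) is reached exactly when the parent of $C$ is small and $C$ wins, that is, when $v$ owns the parent. This proves the first two claims.

The short lists of $C$ are kept in memory. A search that leads to step (d) costs $O(\vol(C'))$, and the sets $C'$ of these searches are disjoint subsets of $\last(v)$. The final search reads short lists of total length at most $\vol(C)$ and discovers at most $\vol(C)+1$ vertices. The output has size $O(|\last(v)|)$.
\end{proof}

A single task may be expensive, but the tasks are cheap on average.

\begin{lemma}\label{lem:total}
$\sum_v\vol(\last(v))\le(1+2\log K)\cdot\min\{2m_H,Kn_H\}$.
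\end{lemma}

\begin{proof}
The clusters $\last(v)$ are distinct because their owners are. Those that contain a fixed vertex $u$ form a chain $C_1\subsetneq\dots\subsetneq C_s$. For $i<s$, the parent of $C_i$ is contained in $C_{i+1}$ and is therefore small. The owner of $C_i$ does not own this parent, so $C_i$ is the losing child. Hence $\vol(C_{i+1})\ge2\vol(C_i)$. All volumes lie between $1$ and $K^2$, so $s\le1+2\log K$.

Each short list is thus counted at most $1+2\log K$ times in the sum. The short lists have total length at most $\min\{2m_H,Kn_H\}$.
\end{proof}

\myparagraph{One contraction step.}
There may be many blocks, since a block can be a single vertex whose sibling is not small. We therefore also follow the exit edges of the blocks, and cut the resulting forest with Algorithm~\ref{alg:partition}.

\begin{algbox}{$\textsc{Contract}(H,K)$}\label{alg:contract}
\begin{enumerate}
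\item Run $\textsc{Climb}(v,K)$ for every vertex $v$. Assign each vertex to the largest returned set that contains it. Contract these sets and add the reported edges to the output.
\item Let each remaining vertex select its lightest edge. The selected edges form a forest $F$, in which each tree has exactly one edge selected by both endpoints. Root the tree at the endpoint of this edge with the smaller name. The parent of any other vertex is the other end of the edge it selected.
\item Contract the pieces of $\textsc{Partition}(F,K)$ and add the edges of $F$ inside the pieces to the output.
\end{enumerate}
\end{algbox}

\begin{lemma}\label{lem:contract}
Algorithm~\ref{alg:contract} contracts only MSF edges and leaves at most $4n_H/K$ vertices. It is deterministic and runs in $O(1)$ rounds with total space
\[
O\left(N+\left(\min\{m_H,Kn_H\}+\tau^2n_H\right)\log^2K\right).
\]
\end{lemma}

\begin{proof}
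Every returned set is a small cluster, and every block equals $\last(v)$ for its owner $v$. So step 1 contracts exactly the blocks. By Lemma~\ref{lem:climb}, the reported edges are those that join the two children of some small cluster. They are MSF edges and form a spanning tree of each block. A block that is a component of $H$ becomes isolated and is deleted. Every other block selects its exit edge in step 2, so $F$ also consists of MSF edges.

Consider a tree of $F$ and its edge that was selected twice. This is the exit edge of two blocks, which are therefore siblings. Their union is a cluster, and by the maximality of blocks it has at least $K$ vertices. Hence $F$ has at most $n_H/K$ trees. It has at most $n_H$ nodes, so Lemma~\ref{lem:partition} leaves at most $4n_H/K$ pieces.

By Lemmas~\ref{lem:climb} and~\ref{lem:total}, we can run the tasks of step 1 using Lemma~\ref{lem:schedule} with $L=O(K^2)$ and $W=O(\min\{m_H,Kn_H\}\log K)$. Step 3 is covered by Lemma~\ref{lem:partition}. Everything else uses only the primitives of Section~\ref{sec:prelims}.
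\end{proof}

\myparagraph{The complete algorithm.}
We measure progress by the \emph{budget} $b=T/n_H$, the space available per vertex of the current graph. The budget never decreases, and it is at least $T/n\ge T/N\ge1$. Let $b_0=\max\{\tau^4,2^{16}\}$. For $z\ge2$, write $\textsc{Step}(z)$ for a call of $\textsc{Contract}(H,K)$ in which $K$ is the largest power of two not exceeding $\min\{z,n^\gamma\}$. By Lemma~\ref{lem:contract},
\begin{equation}\label{eq:step}
\textsc{Step}(z)\text{ multiplies the budget by at least }\min\{z,n^\gamma\}/8 .
\end{equation}

\begin{algbox}{$\textsc{DeterministicMSF}(G,T)$}\label{alg:msf}
Start with $H=G$, and halt as soon as $H$ is empty.
\begin{enumerate}
\item While $b<b_0$, apply Lemma~\ref{lem:boruvka}.
\item Run $\textsc{Step}(\sqrt b)$ once.
\item Run $\textsc{Step}\bigl(2^{\sqrt{T/N}}\bigr)$ once.
\item Repeat $\textsc{Step}(\sqrt b)$, each time with the current value of $b$.
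\end{enumerate}
\end{algbox}

\begin{theorem}\label{thm:main}
For every constant $\epsilon\in(0,1)$ and every $T\ge N=m+n$, there is a deterministic \AMPC{} algorithm that computes the minimum spanning forest and the connected components of any graph in
\[
O\left(\log\left(2+\frac{\log n}{\sqrt{T/N}+\log(T/n)}\right)\right)
\]
rounds, using $O(n^\epsilon)$ space per machine and $O(T)$ total space. In particular, it takes $O(1)$ rounds for $T=N\log^2n$ and $O(\log\log_{m/n}n)$ rounds for $T=N$.
\end{theorem}

\begin{proof}
We may assume $T\le n^3$, since the stated bound is already constant for $T=n^3$. Algorithm~\ref{alg:msf} contracts only MSF edges, so its output is correct. Put $x=\sqrt{T/N}+\log(T/n)$.

\emph{Space.} When $b\ge b_0$ we have $\tau^2\le\sqrt b$. So by Lemma~\ref{lem:contract}, $\textsc{Step}(\sqrt b)$ needs total space $O(N+n_H\sqrt b\log^2b)=O(T)$. This covers lines 2 and 4. By~\eqref{eq:step}, after line 2 we have $b\ge(\tau^2/8)\cdot T/N$. In line 3 we have $\log^2K\le T/N$. Hence $m_H\log^2K\le T$ and $\tau^2n_H\log^2K\le8bn_H=8T$, and this line also fits in total space $O(T)$.

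\emph{Rounds.} Line 1 takes $O(\log\tau)$ rounds, and it is needed only if $T/n<b_0$. In that case $x=O(\tau^2)$, so the stated bound is of order $\log\log n$ and absorbs these rounds.

After line 3, the quantity $\log b$ is at least each of $16$, $\log(T/n)$ and $\min\{\sqrt{T/N},\gamma\log n\}-3$. Thus $\log b=\Omega(\min\{x,\log n\})$. Since $b\ge2^{16}$, we have $\sqrt b/8\ge b^{1/4}$. So by~\eqref{eq:step}, each repetition in line 4 either multiplies $\log b$ by at least $5/4$ or increases it by at least $\gamma\log n-3$. As long as $H$ is not empty, $\log b\le\log T\le3\log n$. There are therefore $O(\log(2+(\log n)/x))$ repetitions of the first kind and $O(1/\gamma)$ of the second, each taking $O(1)$ rounds.
\end{proof}

\subsection{Graphs with an Excluded Minor}

If the number of edges falls together with the number of vertices, we can afford a value of $K$ that is exponential in a power of the budget.

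\begin{theorem}\label{thm:minor}
Fix $\epsilon\in(0,1)$ and a graph $Q$. There is a deterministic \AMPC{} algorithm that computes the minimum spanning forest and the connected components of any graph with no $Q$-minor in $O(\log^*n)$ rounds, using $O(n^\epsilon)$ space per machine and $O(m+n)$ total space.
\end{theorem}

\begin{proof}
The current graph is always a simple minor of $G$. By a theorem of Mader~\cite{Mad}, simple graphs with no $Q$-minor have average degree bounded in terms of $Q$, so $m_H=O(n_H)$.

Take $T=N$ and run line 1 of Algorithm~\ref{alg:msf}, which takes $O(\log\tau)$ rounds. Then repeat $\textsc{Step}(2^{b^{1/4}})$. Here $\log^2K\le\sqrt b$ and $\tau^2\le\sqrt b$, so Lemma~\ref{lem:contract} needs total space $O(N+bn_H)=O(N)$.

By~\eqref{eq:step}, only $O(1/\gamma)$ repetitions have $2^{b^{1/4}}\ge n^\gamma$. In any other repetition, let $z=b^{1/4}/4$. The new budget is at least $(b/8)\,2^{4z}\ge2^8\cdot2^{4z}$, so the new value of $z$ is at least $2^z$. This can happen only $O(\log^*n)$ times.
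\end{proof}

\section{Forest Connectivity}\label{sec:forest}

In this section we allow randomization and consider forests. Euler tours reduce the problem to labeling disjoint cycles with at most $2n$ darts in total. Each vertex then takes the label of one of its darts, and isolated vertices label themselves.

\myparagraph{Levels.}
Each dart tosses a fair coin until the first tail. Its \emph{level} is the number of heads, capped at $\Lambda=\lfloor(\epsilon/4)\log n\rfloor$. Let $V_a$ be the set of darts of level at least $a$. The \emph{height} $h(Z)$ of a cycle $Z$ is the largest level on it. We regard $Z\cap V_a$ as a cycle, in the order inherited from $Z$.

Our aim is to contract each cycle $Z$ to $Z\cap V_{h(Z)}$. Once we know that $h(Z)\ge a$, we can work with $Z\cap V_a$, which is about $2^a$ times shorter. This saving pays for testing many values of the height at once.

\myparagraph{Intervals.}
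Define $A_0(a)=a+1$ and $A_{i+1}(a)=A_i^{(a+2)}(a)$, where the superscript denotes iteration. An \emph{interval of order $i$} is a set of integers of the form $[a,A_i(a))$. An interval of order $0$ is a single integer. An interval of order $i+1$ that starts at $a$ is the disjoint union of $a+2$ consecutive intervals of order $i$. Let
\[
\lambda_k(n)=\min\{B\ge1:A_k^{(B)}(0)>\log n\},\qquad\alpha(n)=\min\{k:A_k(0)>\log n\}.
\]
We have $A_1(a)=2a+2$ and $A_2(a)\ge2^a$, so $\lambda_2(n)=O(\log^*n)$. Also $\lambda_{\alpha(n)}(n)=1$. Since $A_{k+1}(0)=A_k(A_k(0))\ge A_k(k+1)$, the function $\alpha$ grows no faster than the usual inverse Ackermann function, up to a constant factor.

\begin{algbox}{$\textsc{LabelCycles}(k)$}\label{alg:cycles}
\begin{enumerate}
\item Draw the levels.
\item For phases $i=k,k-1,\dots,0$, do the following on every current cycle.
\begin{enumerate}
\item If $i=k$, the \emph{candidates} are the first $\lambda_k(n)$ consecutive intervals of order $k$, starting at $0$. Otherwise they are the intervals of order $i$ that partition the interval chosen by this cycle in the previous phase.
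\item For each left endpoint $c$ of a candidate, every dart $x$ of level at least $c$ walks forward to the next dart of level at least $c$, possibly itself. It writes the record $(c,x)$ for itself and for every dart it skips.
\item Each dart takes its record $(c,x)$ with the largest $c$ and chooses the candidate that starts at $c$. If its level is below $c$, it stores $x$ as its representative and leaves. Otherwise its new successor is the end of its own walk for $c$.
\end{enumerate}
\item On a remaining cycle of height below $\Lambda$, every dart walks around the cycle and takes the smallest name as its label. Label the remaining cycles of height $\Lambda$ using Theorem~\ref{thm:main}.
\item Go through the phases in reverse order. Each dart that left in a phase copies the label of its representative.
\end{enumerate}
\end{algbox}

\begin{lemma}\label{lem:invariant}
After phase $i$, all remaining darts of a cycle $Z$ have chosen the same interval $[a,A_i(a))$. This interval contains $h(Z)$, and the current cycle is $Z\cap V_a$.
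\end{lemma}

\begin{proof}
Some candidate contains $h(Z)$. For $i=k$ this follows from the definition of $\lambda_k(n)$, and for $i<k$ it follows by induction. If $c\le h(Z)$, the walks for $c$ partition the current cycle, so every dart gets exactly one record for $c$. If $c>h(Z)$, no walk for $c$ starts. Hence all darts select the largest left endpoint $c\le h(Z)$, which belongs to the candidate containing $h(Z)$. The darts that stay are those of $Z\cap V_c$, linked in their cyclic order.
\end{proof}

In particular, $Z$ has been contracted to $Z\cap V_{h(Z)}$ after phase $0$, and the final labels are correct. It remains to bound the cost. We treat all walks of one dart in one phase as a single task.

\begin{lemma}\label{lem:phasecost}
With high probability, every task in step 2 costs $O(n^{\epsilon/4}\log^2n)$, phase $k$ costs $O(n\lambda_k(n))$ in total, and every later phase costs $O(n)$ in total.
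\end{lemma}

\begin{proof}
By a Chernoff bound, $|V_a|\le4n/2^a$ for all $a\le\Lambda$ w.h.p. By a union bound, w.h.p.\ every run of $\lceil c'2^\Lambda\ln n\rceil$ consecutive darts of an original cycle contains a dart of level $\Lambda$, where $c'$ is a large constant. Every walk stops at such a dart or earlier, or else stays on a cycle shorter than this run. A dart makes at most $\Lambda+1$ walks in a phase, which gives the first claim.

The walks for one candidate traverse the current cycle at most once. So phase $k$ costs $O(n\lambda_k(n))$. In a later phase, a cycle whose interval starts at $a$ has $a+2$ candidates, and by Lemma~\ref{lem:invariant} its darts lie in $V_a$. The cycles are disjoint, so the cost of the phase is at most a constant times
\[
\sum_{a=0}^{\Lambda}(a+2)|V_a|\le4n\sum_{a\ge0}\frac{a+2}{2^a}=O(n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:finalcost}
With high probability, the walks in step 3 cost $O(\log n)$ each and $O(n)$ in total, and the call to Theorem~\ref{thm:main} takes $O(1)$ rounds and $O(n)$ total space.
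\end{lemma}

\begin{proof}
Let $X_Z$ be the number of darts of $Z$ that toss the largest number of heads, ignoring the cap. If $h(Z)<\Lambda$, the remaining cycle has length $X_Z$ and its walks cost $O(X_Z^2)$.

Imagine that the darts of $Z$ toss their coins simultaneously. Whenever exactly $j$ darts are still tossing, all of them stop with probability $2^{-j}$, and all of them continue with probability $2^{-j}$. Hence
\[
\Pr[X_Z=j]\le\frac{2^{-j}}{1-2^{-j}}\le2^{1-j}.
\]
It follows that $\mathbb E[X_Z^2]=O(1)$ and that w.h.p.\ $X_Z\le c'\log n$ for all $Z$, where $c'$ is a large constant. The variables $\min\{X_Z,c'\log n\}^2$ are independent, and there are at most $n$ of them. By Hoeffding's inequality, their sum exceeds its mean by $n$ with probability $\exp(-\Omega(n/\log^4n))$.

The cycles of height $\Lambda$ have $|V_\Lambda|=O(n^{1-\epsilon/4})$ darts left w.h.p. Discard loops and parallel edges, and pad this graph with isolated vertices to $n'=\Theta(n^{1-\epsilon/4})$ vertices. Theorem~\ref{thm:main} labels it in $O(1)$ rounds with total space $O(n'\log^2n')=O(n)$.
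\end{proof}

\begin{theorem}\label{thm:forest}
For every constant $\epsilon\in(0,1)$ and every integer $0\le k\le\alpha(n)$, there is a randomized \AMPC{} algorithm that w.h.p.\ computes the connected components of an $n$-vertex forest in $O(k+1)$ rounds, using $O(n^\epsilon)$ space per machine and $O(n\lambda_k(n))$ total space. The hidden constants do not depend on $k$. In particular, $O(\alpha(n))$ rounds suffice with total space $O(n)$, and $O(1)$ rounds suffice with total space $O(n\log^*n)$.
\end{theorem}

\begin{proof}
Fix levels for which the bounds of Lemmas~\ref{lem:phasecost} and~\ref{lem:finalcost} hold. In each phase, and for the walks of step 3, assign the tasks independently and uniformly at random to $\Theta(n\lambda_k(n)/S)$ machines. The expected load of a machine is $O(S)$, and every task costs at most $S/n^{\Omega(1)}$. By a Chernoff bound and a union bound, all loads in all phases are $O(S)$ w.h.p.

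Step 2(c) is an aggregation by key, and step 4 needs one lookup for each dart. So each phase, and its reversal, takes $O(1)$ rounds. A dart leaves at most once, so the representatives occupy $O(n)$ space. The two special cases are $k=\alpha(n)$ and $k=2$.
\end{proof}

\section{Conclusion and Open Problems}

We have shown that connectivity and minimum spanning forest can be solved in the \AMPC{} model in a constant number of rounds without randomization, using $O(N\log^2n)$ total space. We have also shown that, with randomization, forest connectivity takes $O(\alpha(n))$ rounds in linear space.

Two questions remain open. The first is whether a deterministic algorithm can take $o(\log\log n)$ rounds in linear space on all graphs. In our algorithm the obstacle is that an edge may be read by $\Theta(\log K)$ tasks, and each task is copied $\Theta(\log K)$ times. The second is whether the inverse Ackermann bound extends from forests to general graphs. Our proof relies on contracting a cycle to an arbitrarily sparse sample at linear cost, and we know of no such step for general graphs.

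\end{document}
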